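# From Loops to Trees: Tree Sampling Mixes Rapidly Under the Mooij–Kappen Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether tree sampling is fast on every Markov random field (MRF) for which loopy belief propagation passes its standard convergence test: the non-backtracking matrix, weighted by interaction strengths, has spectral radius $\rho<1$. For samplers that redraw induced trees of the given graph, the answer is no. We show that it becomes yes once an auxiliary node is placed on each edge outside a suitably chosen spanning tree. If $\rho<r<1$, the resulting two-stage sampler contracts relative entropy by a factor depending only on $r$. It draws an accurate sample from an $N$-node field in $O_r(\log N)$ passes over one tree. Nothing is assumed about degrees, short cycles, the number of states, the observations, or the sizes and signs of individual interactions. The threshold $1$ is optimal for polynomial-time sampling unless NP = RP.

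## 1 INTRODUCTION

Tree sampling (Hamze and de Freitas 2004) splits an MRF into two trees and redraws each exactly, given the other. On experimental grounds, its authors suggested that it might match the cost of loopy belief propagation while retaining the correctness of MCMC. Loopy propagation has since acquired a simple convergence certificate, the condition $\rho<1$ of Mooij and Kappen (2007). Does the same certificate make tree sampling fast? It cannot do so for the plain Gibbs sampler, since every tree has $\rho=0$ however strong its interactions.

Known guarantees for the Gibbs sampler accordingly assume more. They use the spectral radius of a matrix that allows backtracking (Hayes 2006), or they use spectral independence together with bounded degrees or homogeneous binary interactions (Chen, Liu and Vigoda 2021, Chen, Feng, Yin and Zhang 2022). Belief propagation has been linked to rapid mixing for the hard-core model on graphs without short cycles (Efthymiou, Hayes, Štefankovič, Vigoda and Yin 2016). Two works come closest to our hypothesis. Efthymiou (2024) uses norms of powers of non-backtracking matrices for homogeneous Ising and hard-core models, with constants depending on the maximum degree. Miao (2026) uses a weighted non-backtracking bound to sample the ferromagnetic Ising model through its even-subgraph representation. To our knowledge, no polynomial-time sampler was known for all fields with $\rho\le r<1$, even in the binary case.

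We give such a sampler. Its analysis uses localization (Chen and Eldan 2022) in a form close to the edge tilting of Chen, Ju, Miao, Yin and Zhang (2026), who clamp the ends of random edges to weaken the remaining ones. Localizing until only a near-forest remains appears in Liu, Mohanty, Rajaraman and Wu (2024) for sparse random graphs. The new ingredients here are a rule that reads the right spanning tree off the certificate, and an asymmetric way of breaking the other edges.

## 2 TREE SAMPLING WITH AUXILIARY NODES

### 2.1 MODEL SPECIFICATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes, each having at most $q$ states. The target distribution is

$$\pi(x)\propto\prod_{v\in\mathcal V}\phi_v(x_v)\prod_{e=uv\in\mathcal E}\psi_e(x_u,x_v).$$

All potentials are positive, and the observations are absorbed into the $\phi_v$. The *strength* $w_e$ of an edge is defined by

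$$\Delta_e=\max_{x,x',y,y'}\log\frac{\psi_e(x,y)\psi_e(x',y')}{\psi_e(x,y')\psi_e(x',y)},\qquad w_e=\tanh(\Delta_e/4).$$

An Ising coupling $\beta$ has strength $\tanh|\beta|$. Edges with $\Delta_e=0$ can be absorbed into the node potentials, and components can be treated separately. We therefore take $\mathcal G$ connected and all $\Delta_e>0$.

We may also assume that

$$J_e:=\Delta_e^{-1}\log\psi_e\in[0,1].$$

To arrange this, divide $\psi_e(x,y)$ by $\psi_e(x_0,y)$ for a fixed $x_0$, then divide each row by its minimum, and move the removed factors into the node potentials.

Let $B$ be the matrix indexed by directed edges with $B_{(u,v),(v,i)}=w_{uv}$ for $i\ne u$ and all other entries zero. Its spectral radius is $\rho$. Mooij and Kappen (2007) prove that if $\rho<1$, loopy propagation converges to a unique fixed point from any initial messages. That fixed point need not give the true marginals.

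### 2.2 THE ALGORITHM

Fix $r$ with $\rho<r\le1$ and put $\omega_e=w_e/r$. Since $B/r$ has spectral radius below one, the linear system

$$k_{uv}=\omega_{uv}(H_v-k_{vu}),\qquad H_u=1+\sum_{v\sim u}k_{uv} \tag{1}$$

has the unique solution $k=\sum_{n\ge0}(B/r)^n\omega$, which is positive. Give the edge $uv$ the score

$$k_{uv}(H_u-k_{uv})=k_{uv}k_{vu}/\omega_{uv}, \tag{2}$$

which is symmetric in $u$ and $v$. Let $T$ be a spanning tree of maximum total score.

We write each edge outside $T$ as $e=uv$ with $H_u\le H_v$, and call $u$ its *owner*. Set

$$a_e=H_v/H_u,\qquad b_e=\exp(-a_e\Delta_e).$$

Given $X=x$, draw independent auxiliary variables, one for each such edge:

$$Z_e=\begin{cases}\varnothing&\text{with probability } b_e/\psi_e(x_u,x_v),\\ x_u&\text{otherwise.}\end{cases} \tag{3}$$

Thus the edge is either deleted, as in Edwards and Sokal (1988), or its owner is clamped and serves as evidence. By Bayes' rule,

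$$\pi(x\mid z)\propto\prod_v\phi_v(x_v)\prod_{e\in T}\psi_e\prod_{e=uv:\ z_e\neq\varnothing}\mathbb 1\{x_u=z_e\}\,\big(\psi_e(z_e,x_v)-b_e\big). \tag{4}$$

This is a field on the tree $T$. Alternating (3) and (4) is a two-stage Gibbs sampler on the graph obtained by subdividing the edges outside $T$. One block is $T$, and the other consists of the new nodes.

> **Initialize**
> - Solve (1), and compute $T$ and the $b_e$.
> - Draw $X^{(0)}$ from $\pi_T\propto\prod_v\phi_v\prod_{e\in T}\psi_e$.
>
> **For** $i=1,\dots,n$
> - Draw $Z^{(i)}$ given $X^{(i-1)}$ from (3).
> - Run belief propagation on (4), and draw $X^{(i)}\sim\pi(\cdot\mid Z^{(i)})$ by backward sampling.
>
> **Output** $X^{(n)}$ and the Rao-Blackwellised beliefs $\frac1n\sum_i\pi(x_v\mid Z^{(i)})$.

*Figure 1: The sampler.*

An iteration costs $O(Nq^2+|\mathcal E|q)$ arithmetic operations, no more in order than one pass of loopy propagation. The set-up requires one linear solve of dimension $2|\mathcal E|$ and one maximum spanning tree. Neither depends on the observations.

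## 3 THEORETICAL JUSTIFICATION

Write $D$ for relative entropy and $\gamma$ for maximal correlation. We first show that the auxiliary nodes cannot simply be omitted. The following covers the plain Gibbs sampler, every partition into trees, and every mixture of partitions.

**Proposition 1** *For all $m\ge1$ and $\varepsilon>0$ there is a planar binary MRF with $2m+1$ nodes, strengths at most $1/2$ and $\rho<\varepsilon$, with the following property. If a stationary chain redraws $n$ induced forests in turn, chosen independently of its states, then $\gamma(X^{(0)},X^{(n)})\ge1-8ne^{-m/8}$.*

Let $K$ be the transition kernel of the sampler in Figure 1. For a distribution $\nu$ of $X$, let $\nu_Z$ be the resulting distribution of $Z$ under (3). Let $w_*$ be the largest strength outside $T$, or zero if $\mathcal G$ is a tree. Lemma 1 below gives $w_*\le r$. Our main result is the following.

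**Theorem 1** *Let $\rho<r\le1$. For every distribution $\nu$,*

$$D(\nu K\|\pi)\le D(\nu_Z\|\pi_Z)\le(1-\kappa)\,D(\nu\|\pi),$$

*where $\kappa$ may be taken to be either of*

$$\text{(i)}\ \ \exp\Big(-\frac{300\,r}{1-r}\Big)\ \ \text{if } r<1,\qquad\qquad \text{(ii)}\ \ \max\Big\{1-r,\frac1{eN}\Big\}^{300/(1-w_*^2)}.$$

Bound (i) depends on $r$ alone. When the strengths outside $T$ stay away from one, bound (ii) is polynomial in $1-r$, and remains inverse polynomial in $N$ up to the threshold. We have not optimised the constant 300.

Theorem 1 controls the burn-in. It also controls the three quantities by which Hamze and de Freitas compare samplers.

**Theorem 2** *The output $X^{(n)}$ of Figure 1 is within total variation distance $\varepsilon$ of $\pi$ once*

$$n\ge\frac1\kappa\log\frac{4N}{(1-w_*^2)\,\varepsilon^2}.$$

*For the stationary chain and any function $h$,*

$$\gamma(X^{(0)},X^{(n)})\le(1-\kappa)^n,\qquad I(X^{(0)};X^{(n)})\le(1-\kappa)^nN\log q,$$

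$$\operatorname{var}\Big(\frac1n\sum_{i=1}^n\mathbb E[h(X)\mid Z^{(i)}]\Big)\le\frac{2\operatorname{var}_\pi(h)}{\kappa n}.$$

The obstacle to proving Theorem 1 is that $\rho<1$ does not bound the total influence of a node. One node may nearly determine all the others. We show that influence is nevertheless bounded when it is measured only at the edges outside $T$, with the weights $H$. The score (2) is designed for this purpose.

**Lemma 1** *For every edge outside $T$, in either orientation $(u,v)$,*

$$\omega_{uv}H_v\le2k_{uv}\le H_u. \tag{5}$$

*Consequently $\omega_e\le a_e\omega_e\le1$ for $e\notin T$, and $\sum_{e\notin T}a_e\omega_e\le2N$.*

For $0\le\sigma\le1$, give weight $\omega_e$ to the edges of $T$ and weight $\sigma\omega_e$ to the others. Call a positive pairwise MRF on $\mathcal G$ *$\sigma$-weak* if its strengths are at most these weights. State spaces with one element are allowed, so fixing the value of a node preserves this property.

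Let $W_\sigma(u,v)$ be the sum, over self-avoiding paths from $u$ to $v$, of the product of the edge weights. In particular $W_\sigma(u,u)=1$. Define

$$R_v=\sum_{i:\ vi\in\mathcal E\setminus T}\omega_{vi}H_i,\qquad H(A)=\sum_{v\in A}H_v.$$

**Lemma 2** *For $\sigma<1$ and every node $u$, $\ \sum_vW_\sigma(u,v)R_v\le4H_u/(1-\sigma)$.*

This yields a weighted form of spectral independence (Anari, Liu and Oveis Gharan 2020).

**Lemma 3** *Let $\mu$ be $\sigma$-weak with $\sigma<1$. Suppose that nonempty node sets $A_j$ and weights $m_j>0$ satisfy $\sum_{j:\,v\in A_j}m_jH(A_j)\le LR_v$ for all $v$. Then, for any functions $f_j$ of $x_{A_j}$,*

$$\operatorname{var}_\mu\Big(\sum_jm_jf_j\Big)\le\frac{4L}{1-\sigma}\sum_jm_j\operatorname{var}_\mu(f_j).$$

We will reveal $Z$ gradually, using one random clock per edge. The last lemma bounds the rate at which the clocks release information. Put $d(x,y)=x\log(x/y)-x+y$.

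**Lemma 4** *Let $\mu$ be $\tau$-weak, and let $\nu$ be a positive distribution on the same space. Let $U\subseteq\mathcal E\setminus T$. For $e\in U$ with owner $u$, let*

$$\lambda_e=\delta_e(a_e+J_e),\quad 0<\delta_e\le M\omega_e,\qquad \alpha_e^\mu(s)=\mathbb E_\mu[\lambda_e\mathbb 1\{X_u=s\}],$$

*and define $\alpha_e^\nu$ likewise. Then, reading $1/0$ as $\infty$,*

$$\sum_{e\in U}\sum_sd\big(\alpha_e^\nu(s),\alpha_e^\mu(s)\big)\le75M\min\Big\{\frac1{1-\tau},N\Big\}D(\nu\|\mu). \tag{6}$$

All proofs are given in the appendix.

## 4 EXAMPLES

We report no simulations. The following examples show the scope of the theorems.

**Lattices with strong bonds.** On a square grid, let the edges of some matching have arbitrary strengths, and let all other edges have strength at most $w<1/5$. Choose $r_0<1$ with $w(2+3/r_0)\le r_0$. The vector $g$ equal to $3/r_0$ on matched edges and $1$ elsewhere satisfies $Bg\le r_0g$, so $\rho\le r_0$. Our sampler therefore needs $O_w(\log N)$ iterations. The checker-board sampler becomes arbitrarily slow in the zero-field Ising case as a single matched coupling grows.

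**Sparse random graphs.** For fixed $c>1$, the unweighted non-backtracking matrix of $G(N,c/N)$ has spectral radius $c+o(1)$ with high probability (Bordenave, Lelarge and Massoulié 2018). On that event, an adversary may choose any observations and any potentials of strength at most a fixed $w<1/c$. After the set-up, each sample still costs $O(q^2N\log N)$ operations. The Gibbs sampler needs $N^{1+\Omega(1/\log\log N)}$ updates already for the ferromagnetic Ising model (Mossel and Sly 2013).

**At the threshold.** Suppose that $\rho=1$ and that the strengths are bounded away from one. For small $\varepsilon$, raise each $\psi_e$ to the power $1-\varepsilon/\sum_{e'}\Delta_{e'}$. This makes $\rho<1$ and changes each probability by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. Bound (ii) with $r=1$ then gives a polynomial number of iterations.

**Beyond the threshold.** The zero-field antiferromagnetic Ising model on a 3-regular graph has $\rho=2\tanh|\beta|$. For any fixed $\beta<0$ making this greater than one, the partition function has no fully polynomial randomised approximation scheme unless NP = RP (Sly and Sun 2014). Fixing nodes does not increase $\rho$. Hence, for any $r>1$, a polynomial-time sampler for all fields with $\rho\le r$ would give such a scheme by the usual self-reduction.

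## 5 CONCLUSION

The certificate that makes loopy propagation converge also identifies a spanning tree on which sampling is fast. With a fixed margin in that certificate, logarithmically many passes give samples from the true posterior to any fixed accuracy. Updates of induced trees alone can take exponential time under the same hypothesis. We have not determined whether $\kappa$ can be made polynomial in $1-r$ when $w_*$ approaches one, nor treated factors involving more than two nodes.

## APPENDIX: PROOFS

**Proof of Proposition 1:** Take spins $\pm1$ and constant node potentials. Join a hub to every node of a path with $2m$ nodes. Each spoke has potential $3$ on agreement and $1$ otherwise, so its strength is $1/2$. Each path edge has potential $1+\epsilon'$ on agreement and $1$ otherwise. At $\epsilon'=0$ the field is a star and $B$ is nilpotent. For small $\epsilon'>0$ we therefore have $\rho<\varepsilon$, and $\pi$ is at most twice the law of the star.

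An induced forest containing the hub contains no two adjacent path nodes, so it omits at least $m$ of them. In the star, these agree with the hub independently with probability $3/4$. By Hoeffding's inequality, under $\pi$ a strict majority of the omitted nodes agrees with the hub except with probability $2e^{-m/8}$. This applies both before and after the update, so the hub changes with probability at most $4e^{-m/8}$. The hub is a uniform sign, so its correlation across $n$ updates is at least $1-8ne^{-m/8}$. ∎

**Proof of Lemma 1:** Suppose that $k_{uv}>H_u/2$. Every other neighbour $i$ of $u$ has $k_{ui}<H_u-k_{uv}<H_u/2$. The function $x(H_u-x)$ is strictly increasing on $[0,H_u/2]$. By (2), $uv$ therefore has strictly the largest score among the edges at $u$, and so belongs to every maximum spanning tree.

Thus an edge outside $T$ has $k_{uv}\le H_u/2$ and $k_{vu}\le H_v/2$. By (1), the second inequality gives $k_{uv}\ge\omega_{uv}H_v/2$, which proves (5). For an edge with owner $u$ we obtain $a_e\omega_e\le2k_{uv}/H_u\le1$. The quantities $2k_{uv}/H_u$ sum to at most $2$ for each $u$. ∎

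**Proof of Lemma 2:** Define a killed non-backtracking walk from $u$. Its first step is to $v$ with probability $k_{uv}/H_u$. After a step from $i$ to $v$, it moves to $i'\ne i$ with probability $k_{vi'}/(H_v-k_{vi})$. It stops with the remaining probability. By (1), the probability that it begins with the non-backtracking sequence $u=v_0,\dots,v_\ell,i$ is

$$\frac{k_{v_\ell i}}{H_u}\prod_{j=1}^{\ell}\omega_{v_{j-1}v_j}. \tag{7}$$

The sum to be bounded has one term for each self-avoiding path $P=(v_0,\dots,v_\ell)$ from $u$ and each edge $v_\ell i\notin T$.

First consider the terms with $\ell=0$ or $i\ne v_{\ell-1}$. If $P$ has exactly $n$ edges outside $T$, then by (5) the term is at most $2H_u\sigma^n$ times the probability (7). For fixed $n$ these events are disjoint, because each specifies the walk up to its $(n+1)$st step outside $T$. These terms therefore total at most $2H_u/(1-\sigma)$.

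In each remaining term, $i=v_{\ell-1}$ and the last edge $e$ of $P$ lies outside $T$. Let $P'$ be $P$ without that edge. The term equals the weight of $P'$ times $\sigma\omega_e^2H_{v_{\ell-1}}$. By (5), this factor is at most $\omega_eH_{v_\ell}$. So the term is at most the term of the first kind indexed by $(P',e)$, and distinct paths $P$ give distinct pairs $(P',e)$. ∎

**Proof of Lemma 3:** *Step 1: influences.* We use a recursion in the spirit of Goldberg, Martin and Paterson (2005) and Weitz (2006).

Suppose that one distribution has density $g\in[c,ce^\Delta]$ with respect to another. By convexity, their total variation distance satisfies

$$\mathbb E(g-1)_+\le\frac{(1-c)(ce^\Delta-1)}{c(e^\Delta-1)}\le\tanh(\Delta/4), \tag{8}$$

the middle expression being largest at $c=e^{-\Delta/2}$. (For $\Delta=0$ the distance is zero.)

We claim that for any node $u$, states $s,s'$ and node set $A$,

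$$\|\mu(X_A\in\cdot\mid X_u=s)-\mu(X_A\in\cdot\mid X_u=s')\|_{TV}\le\sum_{v\in A}W_\sigma(u,v). \tag{9}$$

We prove this by induction on the number of nodes, for all graphs and all fields whose strengths are bounded by given edge weights. It is trivial if $u\in A$.

Otherwise the two conditional laws are fields on $\mathcal G-u$ that differ only in the node potentials at the neighbours of $u$. Change these potentials one at a time. At a neighbour $i$, the change multiplies the law by a constant times $\psi_{ui}(s',x_i)/\psi_{ui}(s,x_i)$, where $\psi$ now denotes the potentials of $\mu$. By (8), the marginal of $X_i$ moves by at most the strength of $ui$. The conditional laws given $X_i$ do not change. By induction, the law of $X_A$ therefore moves by at most the weight of $ui$ times the total weight of self-avoiding paths from $i$ to $A$ in $\mathcal G-u$. Summing over $i$ proves (9).

If we condition on several nodes, we may change their values one at a time. Writing $\operatorname{osc}=\max-\min$, we obtain

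$$\operatorname{osc}\mathbb E_\mu[f_j\mid X_{A_i}]\le\operatorname{osc}(f_j)\sum_{u\in A_i}\sum_{v\in A_j}W_\sigma(u,v). \tag{10}$$

*Step 2: variances.* Consider tuples $f=(f_j)$ of centred functions of $x_{A_j}$, with inner product $\sum_jm_j\mathbb E_\mu[f_jf_j']$. The operator

$$(Sf)_i=\mathbb E_\mu\Big[\sum_jm_jf_j\ \Big|\ X_{A_i}\Big]$$

is self-adjoint, and $\langle f,Sf\rangle=\operatorname{var}_\mu(\sum_jm_jf_j)$.

Use the norm $\|f\|_*=\max_j\operatorname{osc}(f_j)/H(A_j)$. By (10), the hypothesis and Lemma 2,

$$\operatorname{osc}(Sf)_i\le\|f\|_*\sum_{u\in A_i}\sum_vW_\sigma(u,v)\,LR_v\le\frac{4L}{1-\sigma}\|f\|_*H(A_i).$$

Every eigenvalue of $S$ is thus at most $4L/(1-\sigma)$. ∎

**Proof of Lemma 4:** Denote the left side of (6) by $\mathcal R$. The log-sum inequality gives

$$\mathcal R\le\sum_{e\in U}\sum_x\lambda_e(x)\,d(\nu(x),\mu(x))\le\sum_{e\in U}2Ma_e\omega_e\,D(\nu\|\mu)\le4MN\,D(\nu\|\mu),$$

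using Lemma 1. It remains to prove $\mathcal R\le\eta D(\nu\|\mu)$ for $\tau<1$ and $\eta=75M/(1-\tau)$. As in Anari, Jain, Koehler, Pham and Vuong (2022), we derive the entropy bound from the concavity of a generating function.

*Step 1: reduction to concavity.* Put $\theta=(1-\tau)/25$ and

$$c_e=\frac{(2a_e+1)\delta_e}{\eta}\le\theta a_e\omega_e,\qquad p_e=\frac{a_e+J_e}{2a_e+1},\qquad \zeta_e=\frac{\alpha_e^\nu(x_u)}{\alpha_e^\mu(x_u)}-1>-1.$$

Then $\lambda_e=\eta c_ep_e$, and the definition of $d$ gives

$$\mathcal R/\eta=\mathbb E_\nu\sum_ec_ep_e\log(1+\zeta_e)-\mathbb E_\mu\sum_ec_ep_e\zeta_e.$$

For $\beta\in[0,1]$ define

$$F_{e,\beta}=1+\beta p_e\zeta_e,\qquad\Phi(\beta)=\log\mathbb E_\mu\prod_eF_{e,\beta}^{c_e}.$$

Since $0<p_e<1$, we have $p_e\log(1+\zeta_e)\le\log F_{e,1}$. The variational inequality $\mathbb E_\nu f\le D(\nu\|\mu)+\log\mathbb E_\mu e^f$ then yields

$$\mathcal R/\eta\le D(\nu\|\mu)+\Phi(1)-\Phi'(0).$$

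As $\Phi(0)=0$, it suffices to show that $\Phi$ is concave. Let $\mu_\beta\propto\mu\prod_eF_{e,\beta}^{c_e}$ and $g_e=p_e\zeta_e/F_{e,\beta}$. Then

$$\Phi''(\beta)=\operatorname{var}_{\mu_\beta}\Big(\sum_ec_eg_e\Big)-\sum_ec_e\mathbb E_{\mu_\beta}[g_e^2]. \tag{11}$$

*Step 2: the tilted field is weak.* Both $p_e$ and $1-p_e$ lie between $a_e/(2a_e+1)$ and $(a_e+1)/(2a_e+1)$. Moreover

$$F_{e,\beta}=(1-p_e)+p_e(1+\beta\zeta_e),$$

where $1+\beta\zeta_e$ is positive and depends only on $x_u$. For fixed $x_u$, any two values of $F_{e,\beta}$ therefore have ratio at most $1+1/a_e$.

Hence the factor $F_{e,\beta}^{c_e}$ raises the maximal log cross-ratio of $e$ by at most $2c_e/a_e\le2\theta\omega_e$. It raises the strength by at most $\theta\omega_e/2$. So $\mu_\beta$ is $\sigma$-weak with $\sigma=\tau+\theta/2$, and $1-\sigma>24\theta$.

*Step 3: $g_e$ depends mostly on the owner.* All moments are now taken under $\mu_\beta$. Write $g_e=\bar g_e+\tilde g_e$ with $\bar g_e=\mathbb E[g_e\mid X_u]$. For fixed $x_u$, either $g_e$ vanishes, or it has constant sign and any two of its values have ratio at most $Q=(1+1/a_e)^2$.

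A random variable $Y\in[c,Qc]$ with $c>0$ satisfies $\mathbb E[(Y-c)(Qc-Y)]\ge0$. With the arithmetic–geometric mean inequality, this gives $(\mathbb EY)^2\ge4Q(Q+1)^{-2}\mathbb EY^2$. Equivalently, $\operatorname{var}Y\le\big(\frac{Q-1}{Q+1}\big)^2\mathbb EY^2$. Since $\frac{Q-1}{Q+1}\le1/a_e$, we conclude that

$$a_e^2\operatorname{var}(\tilde g_e)\le\mathbb E[g_e^2],\qquad\operatorname{var}(\bar g_e)\le\mathbb E[g_e^2]. \tag{12}$$

*Step 4: concavity.* Apply Lemma 3 with two entries for each $e=uv\in U$:

- the set $\{u\}$, with weight $c_e$ and function $\bar g_e$;
- the set $\{u,v\}$, with weight $c_e/a_e^2$ and function $a_e^2\tilde g_e$.

Since $H_v=a_eH_u$ and $a_e\ge1$,

$$c_eH_u\le\theta\omega_eH_v,\qquad\frac{c_e}{a_e^2}(H_u+H_v)\le2\theta\omega_eH_u.$$

The edge thus contributes at most $3\theta\omega_eH_v$ at $u$ and at most $2\theta\omega_eH_u$ at $v$. The hypothesis of Lemma 3 holds with $L=3\theta$, and $4L/(1-\sigma)<1/2$. By (12),

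$$\operatorname{var}\Big(\sum_ec_eg_e\Big)\le\frac12\sum_ec_e\big(\operatorname{var}\bar g_e+a_e^2\operatorname{var}\tilde g_e\big)\le\sum_ec_e\mathbb E[g_e^2].$$

So (11) is nonpositive. ∎

**Proof of Theorem 1:** The first inequality is data processing. For the second, we may assume by continuity that $\nu$ is positive.

*Step 1: the clocks.* For $e\notin T$ and $t\in[0,1]$ put

$$\Delta_e(t)=4\operatorname{artanh}((1-t)w_e),\qquad\delta_e(t)=-\Delta_e'(t)=\frac{4w_e}{1-(1-t)^2w_e^2}.$$

Given $X=x$, run independent clocks with hazard rates $\delta_e(t)(a_e+J_e(x))$. Let $Z_e(t)$ be $\varnothing$ until clock $e$ rings, and the state of its owner afterwards. The probability that it has not rung by time $t$ is

$$\exp\big(-(\Delta_e-\Delta_e(t))(a_e+J_e)\big).$$

At $t=1$ this equals $b_e/\psi_e$, so $Z(1)$ has the conditional law (3).

Let $\pi^{t,z}$ and $\nu^{t,z}$ be the posteriors given $Z(t)=z$, under the priors $\pi$ and $\nu$. Both are positive on the product space in which the owners of the rung edges are fixed. On this space $\pi^{t,z}$ is a pairwise MRF with three kinds of edges:

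- A rung edge has strength zero, since one of its ends is fixed.
- An unrung edge outside $T$ has potential proportional to $\exp(\Delta_e(t)J_e)$, and so has strength at most $(1-t)w_e$.
- An edge of $T$ has strength at most $w_e\le\omega_e$.

Thus $\pi^{t,z}$ is $\tau(t)$-weak and $\delta_e(t)\le M(t)\omega_e$, where

$$\tau(t)=r(1-t),\qquad M(t)=\frac{4r}{1-(1-t)^2w_*^2}.$$

*Step 2: a differential inequality.* Let $D_0=D(\nu\|\pi)$ and $f(t)=D(\nu_{Z(t)}\|\pi_{Z(t)})$. The function $f$ is continuous, and $f(0)=0$. By the chain rule,

$$\mathbb E_{z\sim\nu_{Z(t)}}D(\nu^{t,z}\|\pi^{t,z})=D_0-f(t). \tag{13}$$

By data processing and the chain rule, $f(t+h)-f(t)$ is at most the $\nu$-average of the relative entropy between the two conditional laws of $Z(t+h)$ given $Z(t)=z$.

Fix $z$, let $U$ be the set of unrung edges, and define the $\alpha$'s as in Lemma 4 from the two posteriors. The outcome in which only $e$ rings and shows $s$ has probability $h\alpha_e(s)+O(h^2)$ under each posterior. The outcome with no ring has probability $1-h\sum_{e,s}\alpha_e(s)+O(h^2)$. All other outcomes have probability $O(h^2)$, and their likelihood ratios are bounded above and below because $\nu$ and $\pi$ are positive. The conditional relative entropy is therefore $h$ times the left side of (6), plus $O(h^2)$.

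There are finitely many $z$. Lemma 4 and (13) give

$$\limsup_{h\downarrow0}\frac{f(t+h)-f(t)}h\le\eta(t)\,(D_0-f(t)),\qquad\eta(t)=75M(t)\min\Big\{\frac1{1-\tau(t)},N\Big\}.$$

The function $\eta$ is continuous, so Grönwall's inequality yields

$$D_0-f(1)\ge D_0\exp\Big(-\int_0^1\eta(t)\,dt\Big).$$

*Step 3: the integral.* If $r<1$, then $w_*\le r$ gives $M\le4r/(1-\tau^2)\le4r/(1-\tau)$. Hence

$$\int_0^1\eta\,dt\le300\int_0^r\frac{d\tau}{(1-\tau)^2}=\frac{300\,r}{1-r},$$

which is (i). In all cases $M\le4r/(1-w_*^2)$, so

$$\int_0^1\eta\,dt\le\frac{300}{1-w_*^2}\int_0^r\min\Big\{\frac1{1-\tau},N\Big\}d\tau\le\frac{300}{1-w_*^2}\min\Big\{\log\frac1{1-r},\,1+\log N\Big\},$$

which is (ii). ∎

**Proof of Theorem 2:** Since $1\le\psi_e\le e^{\Delta_e}$, Lemma 1 gives

$$D(\pi_T\|\pi)\le\sum_{e\notin T}\Delta_e\le\frac4{1-w_*^2}\sum_{e\notin T}w_e\le\frac{8N}{1-w_*^2}.$$

Theorem 1 and Pinsker's inequality give the burn-in bound. Applying Theorem 1 to point masses and averaging over $\pi$ gives the bound on mutual information.

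For centred $h$, apply Theorem 1 to $\nu=(1+\epsilon h)\pi$ and let $\epsilon\to0$. This shows that

$$0\le\langle h,Kh\rangle_\pi=\operatorname{var}(\mathbb E[h\mid Z])\le(1-\kappa)\operatorname{var}_\pi(h).$$

As $K$ is self-adjoint, its norm on centred functions is at most $1-\kappa$. The maximal correlation at lag $n$ is the norm of $K^n$ on those functions.

Finally, the lag-$j$ autocovariance of $\mathbb E[h\mid Z^{(i)}]$ is $\langle h,K^{j+1}h\rangle_\pi$. The variance of the average is therefore at most $\frac2n\sum_{j\ge0}(1-\kappa)^{j+1}\operatorname{var}_\pi(h)\le 2\operatorname{var}_\pi(h)/(\kappa n)$. ∎
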